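# Optimally Learning to Reason in First-Order Logic: A Percolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Belle and Juba answer queries from a first-order knowledge base and partially observed examples by reasoning about a few names at a time, with a few case splits. Their learner is sound however the examples are masked, but its completeness guarantee assumes that the query has a simple derivation. We ask how much it loses against the best sound learner with unlimited computation.

Suppose that clauses have at most $w$ literals, and that each fact about the individuals in an example is hidden independently with probability $q$. If $q\le 1/(w-1)$, nothing is lost: for every distribution, a number of names and splits independent of the size of the examples achieves the optimum to any accuracy. Above this threshold, for knowledge bases true of the data, the loss is at most the largest root of $\lambda=q(1-(1-\lambda)^{w-1})$ in $[0,1]$. No sound polynomial-time learner improves this constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If clauses may also test two variables for equality, the threshold disappears and the optimal loss is $q$.

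## 1 Introduction

Practical reasoners give up completeness in exchange for speed, and it is usually hard to say how much they have given up. PAC semantics [Valiant, 2000] offers a way to measure it. When observations come from a distribution, we can ask how often a conclusion follows from an observation without the reasoner finding it.

Belle and Juba [2019] extended implicit learning [Juba, 2013] to universally quantified clauses over an infinite domain. Their tractable algorithm grounds the knowledge base on $k$ names from an example, substitutes the observed facts, and tries to derive the query with $z$ nested case splits. It reports the fraction of examples on which it succeeds. Its completeness guarantee assumes that a derivation with $z$ splits exists. Later first-order learners make analogous assumptions, about bounded-degree sum-of-squares proofs [Ge et al., 2026] or bounded-space treelike resolution [Ge and Juba, 2026]. For arbitrary masks some assumption is needed, because hiding enough facts recovers worst-case entailment.

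Here we determine how much can be hidden at random before the assumption is needed. Our benchmark is the best value that any learner with the same soundness guarantee can report. For clauses of width $w$ and hiding rate $q$, we prove three results.

1. If $q\le 1/(w-1)$, the algorithm of Belle and Juba matches the benchmark to any accuracy, with constant $k$ and $z$. The distribution is arbitrary, and no short proof is assumed.
2. For larger $q$, and knowledge bases true of the data, it loses at most the percolation probability of the $(w-1)$-ary tree. Improving on this is NP-hard for any sound learner.
3. Their language compares variables only with names. If it may compare two variables, the optimal loss becomes $q$, which is achieved without reasoning at all.

For width three, then, half of all facts can be hidden at no loss, and beyond that the optimal loss is exactly $2-1/q$.

The closest earlier result we know is due to Juba [2015]. Under independent masking, he answers queries that have polynomial-size resolution proofs in quasipolynomial time. That result allows any width and any constant hiding rate, but it restricts the distribution and still assumes a short proof. Kuželka et al. [2018] study inference on $k$ names in order to limit the errors caused by imperfect rules. The equation in our abstract is familiar from iterative erasure decoding [Luby et al., 2001], where it describes random linear codes with variable degree two. Here it governs worst-case constraints and, through the lower bound, all efficient sound learners. We credit the proof techniques where they are used.

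## 2 Logical Framework

**Language:** We follow Belle and Juba [2019]. There are finitely many predicates and a countably infinite set $\mathbb N$ of names. A *model* assigns a truth value to every ground atom. Equality is identity of names, and quantifiers range over $\mathbb N$. An atom is *over* $C\subseteq\mathbb N$ if all of its arguments lie in $C$.

**Representation:** Knowledge is expressed by universally quantified clauses.

**Definition 1:** A *∀-clause* is a sentence $\forall(e\supset c)$, where $c$ is a nonempty disjunction of literals and $e$ is a Boolean combination of equalities $x=a$ between a variable and a name. A *proper⁺ knowledge base* (KB) is a finite set of ∀-clauses. Its *rank* is the largest number of variables in a ∀-clause. Its *width* is the largest number of literals in any $c$.

We assume that a KB $\Delta$ contains the tautology $\forall\vec x(P(\vec x)\lor\neg P(\vec x))$ for each of its predicates, and we count these in its rank. They serve only to permit case splits on atoms.

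The query $\alpha$ is a non-tautological ground clause, possibly empty. We write $C_0$ for the set of names in $\Delta$ and $\alpha$.

**Grounding:** For a set $C$ containing the names of $\Delta$, let $\mathrm{GND}(\Delta,C)$ consist of the clauses $c\sigma$ such that $\forall(e\supset c)\in\Delta$, the substitution $\sigma$ takes values in $C$, and $e\sigma$ is true. We use the following variant of the grounding arguments of Levesque [1998] and Belle [2017].

**Lemma 2:** *Let $C$ contain the names of a proper⁺ KB $\Delta$ and at least one other name. Every assignment to the atoms over $C$ that satisfies $\mathrm{GND}(\Delta,C)$ extends to a model of $\Delta$.*

**Proof:** Let $\rho:\mathbb N\to C$ fix $C$ and send every other name to one member of $C$ not mentioned in $\Delta$. Give $P(\vec a)$ the value of $P(\rho\vec a)$. For a name $a$ of $\Delta$, we have $b=a$ iff $\rho(b)=a$. So if $e\sigma$ is true, then so is $e(\rho\circ\sigma)$. The clause $c\sigma$ then has the same value as $c(\rho\circ\sigma)$, which belongs to $\mathrm{GND}(\Delta,C)$. ∎

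**Reasoning:** Let $\Gamma$ be a set of ground clauses. Limited entailment [Liu et al., 2004] is defined as follows.

- $\Gamma\models_0\alpha$ if the closure of $\Gamma$ under unit propagation contains a subclause of $\alpha$.
- $\Gamma\models_{z+1}\alpha$ if there is a clause $c\in\Gamma$ such that $\Gamma\cup\{l\}\models_z\alpha$ for every literal $l\in c$.

This relation is sound, is monotone in $\Gamma$ and in $z$, and is decidable in time $(|\Gamma|+|\alpha|)^{O(z+1)}$. We write $\models_\infty$ for classical entailment.

## 3 Optimality in PAC-Semantics

Let $D$ be a distribution on models. The *validity* of a sentence is its probability under $D$. A sentence of validity 1 is *perfectly valid*.

An *example* is a partial model $N$, mapping atoms to $\{0,1,*\}$, together with a finite set $C$ of names, its *scope*. Atoms with value $*$ are *hidden*, and these include all atoms not over $C$. Scopes always contain $C_0$ and at least one other name.

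A *masking process* $\Theta$ randomly maps each model $M$ to an example consistent with it [Michael, 2010]. Both the scope and the hidden atoms may depend on $M$. We write $\Theta(D)$ for the resulting distribution on examples. The restriction $\Gamma|_N$ deletes the clauses that have a literal true in $N$, and deletes the literals false in $N$ from the others.

**Definition 3:** A *learner* for $(\Delta,\alpha)$ receives $\gamma,\delta\in(0,1)$ and independent examples from $\Theta(D)$, and returns a number $\hat p$. It is *sound* if, for every $D$ and $\Theta$, with probability at least $1-\delta$ the value $\hat p$ exceeds the validity of $\Delta\supset\alpha$ by at most $\gamma$. It is *efficient* if, for each fixed $\gamma$ and $\delta$, it runs in time polynomial in a bound on the size of the scopes.

Soundness is Part I of the main theorem of Belle and Juba. It determines a natural benchmark.

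**Definition 4:** An example $N$ *certifies* $\alpha$ if every model of $\Delta$ consistent with $N$ satisfies $\alpha$. Let $p^*$ be the probability that an example from $\Theta(D)$ certifies $\alpha$.

The next proposition is the usual worst-case argument for missing data [Manski, 2003].

**Proposition 5:** *A sound learner returns $\hat p\le p^*+\gamma$ with probability at least $1-\delta$.*

**Proof:** There are countably many examples. For each $N$ choose a consistent model $M_N$, taking a model of $\Delta\land\neg\alpha$ whenever $N$ does not certify $\alpha$. Let $D'$ be the law of $M_N$ for $N\sim\Theta(D)$. Let $\Theta'$, applied to $M'$, draw $N$ from its conditional law given $M_N=M'$. Then $\Theta'(D')=\Theta(D)$, and $\Delta\supset\alpha$ has validity exactly $p^*$ under $D'$. Now apply soundness to $(D',\Theta')$. ∎

A learner with unlimited time attains $p^*$ by counting the certifying examples, which it can recognize by Lemma 2. We therefore say that a learner has *loss at most $\lambda$* on $(D,\Theta)$ if, for all $\gamma$ and $\delta$, it returns
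$$\hat p\ge p^*-\lambda-\gamma$$
with probability at least $1-\delta$.

**Example 6:** Let $\Delta$ say that every exam is held on one of three days, and that clashing exams do not share a day. This KB has width three. If the clashes are revealed and the days are hidden, an example certifies the empty clause iff its clash graph is not 3-colorable. Recognizing the certifying examples is thus coNP-hard.

## 4 Random Partial Observability

The mask in Example 6 hides entire predicates. We consider masks that hide facts at random [Decatur and Gennaro, 1995]. As in semirandom models [Feige and Kilian, 2001], an adversary may then reveal further facts.

**Definition 7:** A masking process is *$q$-random* if it can be generated as follows. Given $M$, choose a scope $C$ in any way. Put each atom over $C$ into a set $H$ independently with probability $q$. Reveal every atom over $C$ outside $H$, together with any subset of $H$, which may depend on $M$, $C$ and $H$. The process is *uniform* if no atom of $H$ is revealed.

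Throughout, $w\ge3$, $d=w-1$ and $0<q<1$. Define
$$s_0=1,\qquad s_{t+1}=1-(1-qs_t)^d,\qquad \lambda_w(q)=q\lim_{t\to\infty}s_t .$$
Thus $s_t$ is the probability that a branching process with $\mathrm{Bin}(d,q)$ offspring survives for $t$ generations. Its offspring generating function is $g(x)=(1-q+qx)^d$. We use two standard facts [Athreya and Ney, 1972, Chapter I]:

- $\lambda_w(q)$ is the largest root in $[0,1]$ of $\lambda=q(1-(1-\lambda)^d)$, and it is positive iff $qd>1$.
- For every $x\in[0,1)$, the iterates $g^{\circ t}(x)$ converge to $1-\lambda_w(q)/q$.

For instance, $\lambda_3(q)=\max\{0,\,2-1/q\}$.

When $qd\le1$ we also have
$$s_t\le\min\{(qd)^t,\ 4/(t+4)\}.\tag{1}$$
The first bound follows from $s_{t+1}\le qds_t$. For the second, Bernoulli's inequality gives $(1-qs_t)^d\ge(1-s_t/2)^2$. Hence $s_{t+1}\le s_t-s_t^2/4$, and so $1/s_{t+1}\ge1/s_t+1/4$.

In a search tree, the same atom may occur on many branches. This cannot push the probability of a long branch above $s_t$.

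**Lemma 8:** *Consider a finite rooted tree in which each node has at most $d$ children. Label its non-root nodes by atoms over $C$, with no label repeated along a path from the root. Call a node* live *if all labels on its path belong to $H$. Then the expected number of live nodes at depth $t$ is at most $(qd)^t$, and the probability that one exists is at most $s_t$.*

**Proof:** There are at most $d^t$ nodes at depth $t$, and each is live with probability $q^t$.

The second claim is proved by induction, the case $t=0$ being trivial. For each child $i$ of the root, let $E_i$ be the event that its subtree contains a live node at depth $t+1$. The label of $i$ does not recur below $i$, so $\Pr(E_i)\le qs_t$. The complements of the $E_i$ are decreasing events in $H$. Decreasing events are positively correlated under a product measure [Harris, 1960], so
$$\Pr(\text{no }E_i\text{ occurs})\ge\prod_i(1-\Pr(E_i))\ge(1-qs_t)^d.\qquad∎$$

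## 5 Implicit Learnability

We analyze the learner of Belle and Juba, with its two resource bounds made explicit.

> **Algorithm 1** (Belle and Juba)
>
> **Input:** $m$ examples, a KB $\Delta$, a query $\alpha$, and bounds $k$ and $z$.
>
> *Accept* an example $N$ with scope $C$ if a literal of $\alpha$ is true in $N$, or if
> $$\mathrm{GND}(\Delta,K)|_N\models_z\alpha|_N$$
> for some $K$ with $C_0\subseteq K\subseteq C$ and $|K\setminus C_0|\le k$.
>
> **Output:** the fraction $\hat p$ of examples accepted.

Let $p_{k,z}$ be the probability of acceptance. Every accepted example certifies $\alpha$, so $p_{k,z}\le p^*$. If $m\ge\frac1{2\gamma^2}\ln\frac2\delta$, Hoeffding's inequality gives $|\hat p-p_{k,z}|\le\gamma$ with probability at least $1-\delta$. The algorithm is therefore sound for all $k$ and $z$.

To bound its loss, we try to turn the true model into a counterexample by changing one atom at a time. This is the bounded search tree of local search for satisfiability [Dantsin et al., 2002]. We center it at the true model, so it appears only in the analysis.

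Fix $M$ and $C$. Let $A$ be the set of atoms of $\alpha$, and obtain $M_0$ from $M$ by setting these atoms so that $\alpha$ is false. A set $J$ of atoms over $C$, disjoint from $A$, is a *cover* if every clause of $\mathrm{GND}(\Delta,C)$ that is false in $M$ has an atom in $A\cup J$.

**Definition 9:** Given a cover $J$ and a set $U\subseteq J$, the *repair tree* $T_U$ is built as follows. Its nodes are sequences $S$ of distinct atoms outside $A\cup J$, and its root is the empty sequence. Let $M_{U,S}$ be $M_0$ with the atoms of $U\cup S$ flipped.

- If $M_{U,S}$ satisfies $\mathrm{GND}(\Delta,C)$, then $S$ has no children.
- Otherwise, fix a clause $c_{U,S}\in\mathrm{GND}(\Delta,C)$ that is false in $M_{U,S}$. For each atom $a$ of this clause outside $A\cup J\cup S$, the node $S$ has a child $Sa$, labeled $a$.

These trees do not depend on $H$. Moreover, *every node has at most $w-1$ children* when $\Delta$ has width at most $w$. Indeed, if $c_{U,S}$ is false in $M$, it has an atom in $A\cup J$. If it is true in $M$, it has an atom on which $M$ and $M_{U,S}$ differ, and that atom lies in $A\cup U\cup S$. So Lemma 8 applies.

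**Lemma 10:** *Let $\Delta$ have rank $r$. Let $N$ be an example with scope $C$ that is consistent with $M$, reveals every atom over $C$ outside $H$, and certifies $\alpha$. Suppose that the trees $T_U$ with $U\subseteq J\cap H$ have no live node at depth $t$, and at most $B$ live nodes in total. Then Algorithm 1 accepts $N$ with $k=r(B+|J|)$ and $z=t+|J|$.*

**Proof:** We may assume that no literal of $\alpha$ is true in $N$. Then $M_0$ is consistent with $N$.

Let $K$ contain $C_0$, the names in $J$, and, for each clause $c_{U,S}$ at one of these live nodes, the values of a substitution producing it. This adds at most $r(B+|J|)$ names to $C_0$. Put $\Gamma=\mathrm{GND}(\Delta,K)|_N$.

First split on the tautology for each hidden atom of $J$. This uses at most $|J|$ levels. Each resulting branch sets these atoms as in $M_{U,\emptyset}$, for some set $U\subseteq J$ of hidden atoms. Fix such a $U$.

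Consider a node $S$ of $T_U$ all of whose atoms are hidden in $N$. It is live, so $|S|<t$. Let $\Gamma_S$ be $\Gamma$ together with the unit clauses stating the values of $M_{U,S}$ on $S$ and on the hidden atoms of $J$. We show by downward induction on $|S|$ that
$$\Gamma_S\models_{t-|S|}\alpha|_N .$$

The assignment $M_{U,S}$ is consistent with $N$ and falsifies $\alpha$. If it satisfied $\mathrm{GND}(\Delta,C)$, Lemma 2 would give a model of $\Delta\land\neg\alpha$ consistent with $N$, contrary to certification. So $c_{U,S}$ is defined. None of its literals is true in $N$, and hence $c_{U,S}|_N\in\Gamma$.

Split on this clause. Each of its literals $l$ is false in $M_{U,S}$ and has a hidden atom $a$. There are three cases.

- If $a\in A$, then $l$ is a literal of $\alpha|_N$, and the branch closes at level 0.
- If $a\in J\cup S$, then $\Gamma_S$ contains the complement of $l$. Unit propagation yields the empty clause, and the branch closes at level 0.
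- Otherwise $\Gamma_S\cup\{l\}=\Gamma_{Sa}$, and the induction hypothesis applies.

Taking $S$ to be the root proves the lemma. ∎

**Theorem 11:** *For all $w$, $q$ and $\gamma\in(0,1)$ there are integers $b$ and $z$ with the following property. Let $\Delta$ be any proper⁺ KB of width at most $w$ and rank $r$, and put $k=rb$. For every query $\alpha$, distribution $D$ and $q$-random masking process:*

**I.** *If $q\le1/(w-1)$, then $p_{k,z}\ge p^*-\gamma$.*

**II.** *If $\Delta$ has validity at least $1-\eta$, then $p_{k,z}\ge p^*-\lambda_w(q)-\eta-\gamma$.*

*For fixed $w$ and $q\le1/(w-1)$, both $b$ and $z$ are polynomial in $1/\gamma$. If $q<1/(w-1)$, then $z=O(\log(2/\gamma))$.*

**Proof:** Call an example *missed* if it certifies $\alpha$ but is not accepted. The probability of a miss is $p^*-p_{k,z}$. We condition on $M$ and $C$.

**Part I: at or below the threshold.** Choose a maximal family of clauses of $\mathrm{GND}(\Delta,C)$ that are false in $M$ and have pairwise disjoint sets of atoms. As in Furst et al. [1984], either this family is large or its atoms form a small cover. Put $\nu=8\ln(1/\gamma)$.

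Suppose that the family has at least $\nu$ members. They avoid $H$ independently, each with probability at least
$$(1-q)^w\ge(1-1/d)^{d+1}\ge1/8 .$$
Except with probability $(7/8)^\nu\le\gamma$, one of them restricts to the empty clause. The example is then accepted with $r$ names at level 0.

Otherwise, let $J$ consist of the atoms of the family that lie outside $A$. By maximality $J$ is a cover, and $|J|\le w\nu$. Since $qw\le3/2$,
$$\sum_{U\subseteq J}\Pr(U\subseteq H)=(1+q)^{|J|}\le e^{qw\nu}\le\gamma^{-12}.$$
The labels of $T_U$ lie outside $J$, so which of its nodes are live is independent of the event $U\subseteq H$.

Now apply Lemma 8. The probability that some $T_U$ with $U\subseteq H$ has a live node at depth $t$ is at most $\gamma^{-12}s_t$. The expected total number of live nodes at smaller depths in these trees is at most $\gamma^{-12}t$. By Markov's inequality, the two conditions on the trees in Lemma 10 hold except with probability
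$$\gamma^{-12}(s_t+t/B).$$
Take the least $t$ with $s_t\le\gamma^{13}/2$, and put $B=\lceil2t\gamma^{-13}\rceil$. With $b=B+\lceil w\nu\rceil$ and $z=t+\lceil w\nu\rceil$, a miss has probability at most $\gamma$. The stated rates follow from (1).

**Part II: an arbitrary rate.** For $q\le1/d$ this follows from Part I, although the argument below works for every $q$.

Models that falsify $\Delta$ contribute at most $\eta$. Models of $\Delta\land\neg\alpha$ never produce certifying examples. So suppose that $M\models\Delta\land\alpha$. Then $J=\emptyset$ is a cover.

Fix a literal of $\alpha$ that is true in $M$. A miss requires its atom to lie in $H$. This has probability $q$, and is independent of which nodes of $T_\emptyset$ are live, because the labels lie outside $A$. By Lemmas 8 and 10, with $b=B$ and $z=t$, a miss has probability at most
$$q\Big(s_t+\frac1B\sum_{j<t}(qd)^j\Big).$$
Choose $t$ so that $qs_t\le\lambda_w(q)+\gamma/2$. Then choose $B$ so that the remaining term is at most $\gamma/2$. ∎

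Running Algorithm 1 with accuracy $\gamma/2$ thus gives an efficient sound learner. Its loss is zero when $q\le1/(w-1)$, and at most $\lambda_w(q)$ whenever $\Delta$ is perfectly valid.

The sets $K$ need not be enumerated. By monotonicity, testing only $K=C$ preserves both guarantees. Strictly below the threshold, an example with $n$ names then takes time $(|\Delta|n^r+|\alpha|)^{O(\log(2/\gamma))}$.

Belle and Juba's tractable guarantee requires an implicit KB $\mathcal I$ of bounded rank with $\Delta\land\mathcal I\models_z\alpha$. Up to the threshold, classical entailment now suffices. Say that $N$ *witnesses* $\mathcal I$ if every clause of $\mathrm{GND}(\mathcal I,K)$ has a literal true in $N$, for some $K$ containing the names of $\Delta$, $\alpha$ and $\mathcal I$ and at least one more.

**Corollary 12:** *In the setting of Theorem 11(I), let $\mathcal I$ be a proper⁺ KB of any rank and width such that $\Delta\land\mathcal I\models\alpha$. Suppose that $\mathcal I$ is witnessed with probability at least $p$. Given $m\ge\frac1{2\gamma^2}\ln\frac2\delta$ examples, Algorithm 1 returns $\hat p\ge p-2\gamma$ with probability at least $1-\delta$.*

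**Proof:** Suppose that $N$ witnesses $\mathcal I$ on $K$. A model of $\Delta\land\neg\alpha$ consistent with $N$ would satisfy $\mathrm{GND}(\Delta\land\mathcal I,K)$. Lemma 2 would then give a model of $\Delta\land\mathcal I\land\neg\alpha$, which is impossible. So $N$ certifies $\alpha$, and $p^*\ge p$. Apply Theorem 11(I) and Hoeffding's inequality. ∎

Part I does not require $\Delta$ to be true, so it also covers existential queries whose negations are proper⁺ KBs of width at most $w$. One adds the negation to $\Delta$ and asks for the empty clause.

## 6 Intractable Reasoning

We now show that $\lambda_w(q)$ is the right constant. The KB is fixed, so the hard instance must be carried by the examples, whose atoms are all hidden at the same rate.

**Theorem 13:** *Let $q\in(1/(w-1),1)$ be rational, put $\lambda=\lambda_w(q)$, and let $0<\varepsilon<\lambda$. There are a literal $\alpha$ and an equality-free proper⁺ KB $\Delta$, of width $w$ and rank three, such that the following hold under uniform $q$-random masking.*

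**I.** *If an efficient sound learner has loss at most $\lambda-\varepsilon$ whenever $\Delta$ is perfectly valid, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**II.** *Unconditionally, for every $k$ there are a distribution and a scope for which $\Delta$ is perfectly valid and $p^*-p_{k,\infty}\ge\lambda-\varepsilon$.*

**Proof:** We arrange that a counterexample to $\alpha$ must follow a long path of hidden atoms, and that this path spells out a coloring of a graph.

**The knowledge base.** Put $\xi=1-\lambda+\varepsilon/4<1$. Since the iterates of $g$ converge to $1-\lambda/q$, we can fix $h$ with
$$1-q+q\,g^{\circ h}(1-q^2+q^2\xi)\le\xi.\tag{2}$$
Let $L=h+2$. Fix a surjection $\chi:[d]^2\to\{1,2,3\}$. For a word $u\in[d]^L$, let $\chi(u)$ be the value of $\chi$ on its last two letters.

There is a unary predicate $F_u$ for every word $u$ over $[d]$ of length at most $L$. We write $F$ when the word is empty. There are also ternary predicates $X$ and $E_u$ for $|u|=L$. Apart from the tautologies, $\Delta$ consists of the universal closures of
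$$\neg F_u(x)\lor F_{u1}(x)\lor\dots\lor F_{ud}(x)\qquad(|u|<L),\tag{3}$$
$$\neg F_u(x)\lor\neg E_u(x,y,v)\lor F(y)\qquad(|u|=L),\tag{4}$$
$$\neg F(x)\lor\neg F(y)\lor\neg X(x,y,v).\tag{5}$$
The query is $\alpha=\neg F(o)$, for a name $o$. The variable $v$ replicates facts so that they survive masking, as in the blow-up reductions of Reichman and Shinkar [2015].

**The distribution.** Let $G$ be a graph on $[n]$. Adding isolated vertices, we may assume that $n$ is large. The scope is
$$C=\{o\}\cup\big([n]\times[3]\times[n^4]\big).$$
The name $(i,c,j)$ has *layer* $i$ and *color* $c$, and $o$ has layer 0. For every $x$ in a layer $i<n$ and every $u\in[d]^L$, independently choose a *target* $y(x,u)$. It is uniform among the $n^4$ names of layer $i+1$ and color $\chi(u)$.

The true atoms of $M$ are the following, for every $v\in C$:

- $E_u(x,y(x,u),v)$, for all such $x$ and $u$;
- $X(x,y,v)$, whenever $x$ and $y$ have the same color and their layers are adjacent in $G$.

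All $F_u$-atoms are false, so $M\models\Delta\land\alpha$. Examples can be sampled in time polynomial in $n$, up to negligible statistical error.

**Graphs that are not 3-colorable.** The true atoms fall into $O(|C|^2)$ groups, each consisting of $|C|$ atoms that differ only in $v$. Except with probability $O(|C|^2q^{|C|})$, every group has a revealed member.

In that event, consider a model of $\Delta\land F(o)$ consistent with the example. By (3) and (4), $F$ holds of some name in every layer. By (5), the colors of these names properly color $G$, which is impossible. Hence, for large $n$,
$$G\text{ is not 3-colorable}\ \Longrightarrow\ p^*\ge1-\varepsilon/8.\tag{6}$$

**Hidden paths.** Call $u\in[d]^L$ *open at $x$* if $F_{u'}(x)$ is hidden for every prefix $u'$ of $u$, including the empty word and $u$ itself. Let $\kappa:[n+1]\to[3]$ be any map. A *$\kappa$-path* is a sequence $(x_0,u_0),\dots,(x_n,u_n)$ such that:

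- $x_0=o$, and $x_{i+1}=y(x_i,u_i)$ for $i<n$;
- $u_i$ is open at $x_i$, and $\chi(u_i)=\kappa(i+1)$, for $i\le n$.

We claim that, for large $n$ and every $\kappa$,
$$\Pr(\text{a }\kappa\text{-path exists})\ge\lambda-3\varepsilon/8.\tag{7}$$

Fix a name $x$ and a color, and let $Y$ count the words of that color that are open at $x$. Given that $F(x)$ is hidden, the number of words of length $h$ with all prefixes hidden has generating function $g^{\circ h}$. Append to each a fixed two-letter suffix of the required color. Each resulting word is open independently with probability $q^2$. So (2) gives $\mathbb E[\xi^Y]\le\xi$.

Now explore the layers, starting from $R_0=\{o\}$. Given a set $R_i$ of names in layer $i$, list the pairs $(x,u)$ with $x\in R_i$, $u$ open at $x$, and $\chi(u)=\kappa(i+1)$. Keep the first $n$ pairs, or all of them if there are fewer. For $i<n$, let $R_{i+1}$ be the set of their targets. For $i=n$, let $R_{n+1}$ be the set of kept pairs.

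The hidden atoms of layer $i$, and the targets chosen from that layer, are independent of one another and of $R_i$. If $Z$ is the number of pairs listed, it follows that $\mathbb E[\xi^Z\mid R_i]\le\xi^{|R_i|}$. Also $\xi^{\min(n,Z)}\le\xi^Z+\xi^n$, and the probability that some two kept pairs share a target is at most $n^2/n^4$. Therefore
$$\mathbb E\big[\xi^{|R_{i+1}|}\big]\le\mathbb E\big[\xi^{|R_i|}\big]+\xi^n+n^{-2}.$$
Summing over $i$ gives
$$\Pr(R_{n+1}=\emptyset)\le\mathbb E\big[\xi^{|R_{n+1}|}\big]\le\xi+(n+1)(\xi^n+n^{-2}).$$
For large $n$ this is at most $1-\lambda+3\varepsilon/8$. Every member of $R_{n+1}$ ends a $\kappa$-path, which proves (7).

**Part I: efficient learners.** Suppose that $G$ has a proper 3-coloring $\kappa$, and extend it by $\kappa(n+1)=1$. Given a $\kappa$-path, change $M$ by making $F_{u'}(x_i)$ true for every $i$ and every prefix $u'$ of $u_i$.

Only hidden atoms change. Clauses (3) and (4) hold by the definition of a path, and (5) holds because $\kappa$ is proper. Since $F(o)$ is now true, the example does not certify $\alpha$. By (7), $p^*\le1-\lambda+3\varepsilon/8$.

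Run the learner with $\gamma=\varepsilon/8$ and $\delta=1/4$. In each of the following cases, the bound holds with probability at least $3/4$.

- If $G$ is 3-colorable, Proposition 5 gives $\hat p\le1-\lambda+\varepsilon/2$.
- If it is not, (6) and the assumed loss give $\hat p\ge1-\lambda+3\varepsilon/4$.

Comparing $\hat p$ with a fixed rational between these values decides 3-colorability in BPP.

**Part II: boundedly many names.** Take $n\ge k+5$ large, and let the only edges of $G$ form a clique on its last four vertices. Then (6) applies.

Fix any $\kappa$, and suppose that a $\kappa$-path exists. In particular, $F(o)$ is hidden. A set $K$ with at most $k$ names besides $o$ omits some $x_i$ with $1\le i\le n-4$. Make the changes of Part I at $x_0,\dots,x_{i-1}$ only. The only ground clauses falsified are instances of (4) that mention $x_i$. So this assignment is consistent with the example, satisfies $\mathrm{GND}(\Delta,K)$, and falsifies $\alpha$.

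The example is therefore not accepted. By (6) and (7), $p^*-p_{k,\infty}\ge\lambda-\varepsilon/2$. ∎

The upper bound relied on Lemma 2 to dispose of the infinitely many individuals outside the scope, about whom everything is hidden. That lemma uses the restriction to equalities $x=a$. The proper⁺ KBs of Lakemeyer and Levesque [2002] also allow $x=y$. Proposition 5 still holds for them, but an unseen individual can now carry an arbitrary coloring.

**Theorem 14:** *Allow equalities between variables in Definition 1.*

**I.** *For perfectly valid KBs and $q$-random masks, there is an efficient sound learner with loss at most $q$.*

**II.** *There are a KB $\Delta$ of width three and a literal $\alpha$ with the following property, for every rational $q\in(0,1)$ and every $\varepsilon\in(0,q]$. If an efficient sound learner has loss at most $q-\varepsilon$ under uniform $q$-random masking whenever $\Delta$ is perfectly valid, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

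**Proof: Part I.** Count the examples that reveal a true literal of $\alpha$. If $M\models\Delta$ can produce a certifying example, then $\alpha$ has a literal true in $M$. That literal is hidden with probability at most $q$.

**Part II.** Let $\alpha=\neg Q(1)$. Let $\Delta$ consist of the tautologies and the universal closures of
$$
\begin{aligned}
&\neg Q(x)\lor R(x,y),\\
&x\ne y\supset\big(\neg R(x,y)\lor\neg\mathit{Next}(x,x',v)\lor R(x',y)\big),\\
&x\ne y\supset\big(\neg R(x,y)\lor\neg\mathit{Last}(x,v)\lor\mathit{Out}(y)\big),\\
&\neg\mathit{Out}(y)\lor P_1(x,y)\lor P'(x,y),\\
&\neg P'(x,y)\lor P_2(x,y)\lor P_3(x,y),\\
&\neg P_c(x,y)\lor\neg P_c(x',y)\lor\neg X(x,x',v)\qquad(c=1,2,3).
\end{aligned}
$$
Given a graph $G$ on $[n]$, take the scope $[n]$ and a single model $M$. Its true atoms are:

- $R(i,j)$ for $1\le i\le j\le n$;
- $\mathit{Next}(i,i+1,v)$ for $1\le i<n$, and $\mathit{Last}(n,v)$, for all $v\in[n]$;
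- $X(i,j,v)$ for all edges $ij$ and all $v\in[n]$.

Then $M\models\Delta\land\alpha$. The second and third clauses hold because $R(i,j)$ and $i\ne j$ imply $i<j\le n$. The others hold trivially.

With probability $1-O(n^2q^n)$, each replicated fact has a revealed copy. In that event, take a model of $\Delta\land Q(1)$ consistent with the example, and any $y\notin[n]$. The first three clauses give $R(1,y),\dots,R(n,y)$ and then $\mathit{Out}(y)$. The other clauses yield a proper coloring of $G$. So $p^*=1-o(1)$ if $G$ is not 3-colorable.

Suppose instead that $G$ has a proper 3-coloring $\kappa$, extended arbitrarily to $\mathbb N$, and that $Q(1)$ is hidden. Make $Q(1)$ true. For all $y\notin[n]$ and all $x$, make $R(x,y)$, $\mathit{Out}(y)$ and $P_{\kappa(x)}(x,y)$ true, and make $P'(x,y)$ true if $\kappa(x)\ne1$. Only hidden atoms change, and the result satisfies $\Delta\land\neg\alpha$. So $p^*\le1-q$.

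The two cases differ by $q-o(1)$. With $\gamma=\varepsilon/4$, the learner distinguishes them for large $n$, as in Theorem 13. ∎

**Discussion.** The lower bounds concern learners that remain sound for every mask. They apply, in particular, to any sound polynomial-time procedure for deducing a hidden fact from one example, since counting its successes gives such a learner. They do not apply to an estimator that trusts the mask to be uniform, as in population recovery [Moitra and Saks, 2013]. The proof of Proposition 5 shows that this trust cannot be checked from the examples. Algorithm 1 relies on randomness only for completeness.

Two quantitative questions remain. Above the threshold, we have determined the optimal loss for perfectly valid KBs, but not for KBs that are often false. Below the threshold, the exponent in the running time grows like $\log(1/\gamma)$, and we do not know whether a sound learner can run in time polynomial in both the scope size and $1/\gamma$.

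## 7 Conclusions

We have measured what is given up by reasoning with few names and few case splits. When facts are hidden at random at a rate of at most $1/(w-1)$, the learner of Belle and Juba is as good as any sound learner, and needs no assumption about how the query can be proved. At higher rates its worst-case loss on true knowledge bases is $\lambda_w(q)$, which no efficient sound learner improves unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Their restriction on equality is essential to both upper bounds, because it lets unseen individuals be treated as copies of a seen one.
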